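# Which Generalized Maximum Spacing Estimates of Fixed Order Are Strongly Consistent in Every Unimodal Family?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A generalized maximum spacing (GMSP) estimate maximizes the sum of a concave function $\Psi$ of the normalized spacings. Ekström showed, for the logarithm and for a class of functions bounded from below, that it is strongly $L^1$ consistent in every family of unimodal densities. We determine all non-affine concave $\Psi$ with this property. For simple spacings the condition is $\int_0^\infty(1+x)|\Psi(x)|e^{-x}dx<\infty$. The same condition characterizes strong consistency in all models satisfying Ekström's Bahadur-type assumptions. Both characterizations are also obtained for overlapping spacings of any fixed order $m\ge2$, where they differ and involve the slope of $\Psi$ at infinity. Two classical information measures turn out to fail. With the chi-square function $-(1-x)^2/x$ and simple spacings, the estimate of a logistic location parameter is consistent in probability, yet almost surely has every real number as a limit point. With total variation, the estimate is strongly consistent in every unimodal family for $m\le3$, but is inconsistent for the endpoint of a uniform distribution for $m=4$.

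*Key words and phrases:* Maximum spacing method, Strong consistency, Weak consistency, Unimodal density, High order spacings

*AMS subject classification:* 62F12, 62G20, 60F15

## 1 Introduction

The maximum spacing method of Cheng and Amin (1983) and Ranneby (1984) estimates a continuous distribution by maximizing the sum of the logarithms of its spacings. Replacing the logarithm by another concave function $\Psi$ gives the generalized maximum spacing (GMSP) methods of Ranneby and Ekström (1997) and Ghosh and Jammalamadaka (2001). Each $\Psi$ corresponds to an information measure.

Shao and Hahn (1999) proved strong consistency for the logarithm in two large classes of models: those satisfying conditions in the style of Bahadur (1971), and all families of unimodal densities. Ekström (2001) extended both results to strictly concave, sublinear functions that are bounded from below. Later, Kuljus and Ranneby (2015) proved weak and strong consistency for multivariate GMSP-estimators, and Ekström, Mirakhmedov and Jammalamadaka (2020) treated non-overlapping spacings of growing order. These results all give sufficient conditions. It does not seem to have been asked whether any restriction on $\Psi$ beyond concavity is needed and, if so, what the exact restriction is.

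We answer this for both classes of models and every fixed order of the spacings. Necessity is the harder part. Failure of the law of large numbers for the criterion does not by itself imply inconsistency, and one must find a wrong distribution that beats the true one. There are three mechanisms:

- A single small spacing can outweigh all the others. This parallels a theorem of Kesten on sums with infinite mean; see Erickson (1973).
- A wrong distribution can gain by shrinking the large spacings. The factor $1+x$ in our condition reflects the known almost sure behaviour of the largest spacings; see Devroye (1981) and Einmahl and van Zuijlen (1988).
- With overlapping spacings, mass moved outside the range of the sample is counted once instead of $m$ times.

Section 2 treats simple spacings. It also characterizes consistency in probability in unimodal families, under a growth restriction at infinity. Section 3 treats overlapping spacings of fixed order and gives a sufficient condition for growing orders. The proofs are in section 4.

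## 2 Exact conditions for GMSP-estimates using simple spacings

Let $\mathcal P$ be a family of probability measures on $\mathbb R$ with Lebesgue densities $f_P$ and distribution functions $F_P$. Let $\xi_1,\xi_2,\dots$ be i.i.d. from $P_0\in\mathcal P$. Write $\xi_{(1)}<\dots<\xi_{(n)}$ for the first $n$ observations in order, with $\xi_{(0)}=-\infty$ and $\xi_{(n+1)}=\infty$.

Throughout, $\Psi:(0,\infty)\to\mathbb R$ is **concave and not affine**. We put $\Psi(0)=\Psi(0+)\ge-\infty$, and a prime denotes the right derivative. Let

$$S_{\Psi,n}(P)=\frac1{n+1}\sum_{j=0}^n\Psi\Big((n+1)\big(F_P(\xi_{(j+1)})-F_P(\xi_{(j)})\big)\Big).$$

A *GMSP-estimator* is any measurable sequence $\hat P_n\in\mathcal P$ with $S_{\Psi,n}(\hat P_n)\ge\sup_{\mathcal P}S_{\Psi,n}-\varepsilon_n$, for some constants $\varepsilon_n\to0$.

Let $d$ metrize vague convergence of subprobability measures, and let $\overline{\mathcal P}$ be the closure of $\mathcal P$, which is compact. For $Q\in\overline{\mathcal P}$ put

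$$g_Q(x,r)=\sup\{f_P(x):P\in\mathcal P,\ d(P,Q)<r\},\qquad \gamma_Q(x)=\lim_{r\downarrow0}g_Q(x,r).$$

The following are assumptions $A_3$–$A_5$ of Ekström (2001).

*Assumption $B_1$:* For $Q\in\overline{\mathcal P}$, the functions $g_Q(\cdot,r)$ are measurable and $\int\gamma_Q\le1$.

*Assumption $B_2$:* For $Q\in\overline{\mathcal P}\setminus\mathcal P$, $\gamma_Q$ is not almost everywhere equal to $f_{P_0}$.

*Assumption $B_3$:* For $Q\in\overline{\mathcal P}$, $\lim_{M\to\infty}\lim_{r\downarrow0}P_0\big(\overline{\{g_Q(\cdot,r)\ge M\}}\big)=0$.

We study two properties that $\Psi$ may have.

**(B)** Whenever $B_1$–$B_3$ hold, every GMSP-estimator satisfies $d(\hat P_n,P_0)\to0$ almost surely.

**(U)** Whenever all densities in $\mathcal P$ are unimodal, every GMSP-estimator satisfies $\int|f_{\hat P_n}-f_{P_0}|\to0$ almost surely.

**Theorem 1** *Each of (B) and (U) is equivalent to*

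$$\int_0^\infty(1+x)|\Psi(x)|e^{-x}dx<\infty.\tag{1}$$

*If (1) fails, each of the two classes contains a model in which, with probability one, no GMSP-estimator converges to $P_0$.*

Thus $(1-x)\log x$, $-x\log x$, $-|1-x|^p$ with $p\ge1$, and $-x^{-p}$ with $0<p<1$ all have both properties. Neither strict concavity nor any continuity of $f_{P_0}$ is needed. The proof of sufficiency uses only $\liminf\{S_{\Psi,n}(\hat P_n)-S_{\Psi,n}(P_0)\}\ge0$, so it also covers Ekström's asymptotic GMSP-estimators.

Consistency in probability requires strictly less.

**Theorem 2** *Suppose that $\int_1^\infty|\Psi(x)|e^{-x}dx<\infty$. Then every GMSP-estimator in every family of unimodal densities is $L^1$ consistent in probability if and only if*

$$\lim_{z\downarrow0}\frac{z\Psi(z)}{1+\int_z^1|\Psi(x)|dx}=0.\tag{2}$$

The counterexamples for Theorem 1 are tailored to $\Psi$. When the integral in (1) diverges at the origin, an ordinary model may already fail.

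**Theorem 3** *Suppose that $\int_0^1|\Psi|=\infty$ and that $|\Psi|$ grows at most polynomially at infinity. Let $\hat\theta_n$ be a GMSP-estimator in the logistic location family. Then, almost surely, every real number is a limit point of $\{\hat\theta_n\}$.*

*Example:* The chi-square function $\Psi(x)=-(1-x)^2/x$ satisfies (2) and the assumptions of Theorems 2 and 3. Its logistic location estimates therefore converge in probability to the true value, while forming a dense subset of $\mathbb R$ almost surely. The function $\Psi(x)=-e^x/(1+x)^2$ is integrable against $e^{-x}$ and gives consistency in probability in all unimodal families. It violates (1), so it has neither (B) nor (U).

## 3 Results for GMSP-estimates using high order spacings

For overlapping spacings of order $m$ the criterion is

$$S^{(m)}_{\Psi,n}(P)=\frac1{n+1}\sum_{j=0}^{n+1-m}\Psi\Big(\frac{n+1}m\big(F_P(\xi_{(j+m)})-F_P(\xi_{(j)})\big)\Big).$$

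GMSP-estimators and the properties (B) and (U) are defined as before. Let $W$ have the gamma distribution with shape $m$ and mean 1. Condition (1) becomes

$$E\big[(1+W)|\Psi(W)|\big]<\infty.\tag{3}$$

Under (3), integration by parts shows that $E[W\Psi'(W)]=mE[(W-1)\Psi(W)]$ is finite. Write $\Psi'(\infty)\in[-\infty,\infty)$ for the limiting slope.

**Theorem 4** *Let $m\ge2$ be fixed. Then (B) holds if and only if (3) holds and either $\Psi'(\infty)\ge0$ or $\Psi'(\infty)=-\infty$.*

**Theorem 5** *Let $m\ge2$ be fixed. Then (U) holds if and only if (3) holds and*

$$mE[W\Psi'(W)]\ge\Psi'(\infty).\tag{4}$$

*If (3) holds and (4) fails, then in the family of uniform distributions on $(0,\theta)$, $\theta>0$, almost surely no subsequence of a GMSP-estimator converges to the true $\theta$.*

For $m=1$, adding a linear function to $\Psi$ does not change the estimator. For $m\ge2$ it can destroy consistency. If (3) holds and $\Psi'(\infty)$ is finite, the version $\Psi(x)-\Psi'(\infty)x$ always has both properties.

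*Example:* The Hellinger function $\Psi(x)=-(1-\sqrt x)^2$ has $\Psi'(\infty)=-1$, so (B) fails for every $m\ge2$. Property (U) holds for every $m$, because

$$-E[W\Psi'(W)]=\tfrac12E(1-\sqrt W)^2\le\tfrac12E(1-W)^2=\frac1{2m}.$$

The total variation function $\Psi(x)=-|1-x|$ also has $\Psi'(\infty)=-1$, and

$$-mE[W\Psi'(W)]=m\Big(2e^{-m}\sum_{k=0}^m\frac{m^k}{k!}-1\Big).$$

This is approximately $0.71$, $0.88$ and $1.03$ for $m=2,3,4$. Hence (U) holds for $m\le3$, whereas for $m=4$ the estimator of a uniform endpoint is inconsistent.

For growing orders we prove only a sufficient condition. It extends Theorem 7 of Ekström (2001), which requires $\Psi=\log$ and $m_n=o(n/\log n)$.

**Theorem 6** *Let $\Psi$ be strictly concave and nondecreasing, with $|\Psi(x)|=O(x^{-p})$ as $x\downarrow0$ for some $p>0$. If $m=m_n\to\infty$ and $m_n=o(n)$, then (B) and (U) hold.*

## 4 Proofs

### 4.1 Proofs of the results in section 2

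The lemmas and the constructions for Theorem 1 are given for an arbitrary fixed $m$. Positive constants $c,C$ may change from line to line.

Put $N=n+1$, and call the sample of size $n$ *stage* $N$. Write $f_0,F_0$ for $f_{P_0},F_{P_0}$, and let $U_i=F_0(\xi_i)$ and $I_j=(\xi_{(j)},\xi_{(j+m)})$. For a finite measure $Q$ define

$$Y_j(Q)=\frac NmQ(I_j),\qquad X_j=Y_j(P_0),\qquad T_n(h,Q)=\frac1N\sum_{j=0}^{N-m}h(Y_j(Q)).$$

With $\phi=-\Psi$, a GMSP-estimator nearly minimizes $T_n(\phi,\cdot)$. No point lies in more than $m$ of the $I_j$, so

$$\frac1N\sum_jY_j(Q)\le Q(\mathbb R).\tag{5}$$

For $K\ge1$, let $h_K$ equal $\phi$ on $[1/K,K]$, continued linearly with slope $\phi'(1/K)$ on the left and $c_K=\phi'(K)$ on the right. Then $h_K\uparrow\phi$ and $c_K\uparrow c_\infty=\phi'(\infty)$. Write

$$\phi=h_K+u_K+v_K,$$

where $u_K$ vanishes on $[1/K,\infty)$ and $v_K$ vanishes on $[0,K]$. Both are nonnegative and convex. Put $u=u_1$ and $v=v_1$. Since $h_1$ is affine,

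$$|T_n(\phi,P)-T_n(u,P)-T_n(v,P)|\le C\tag{6}$$

for all probability measures $P$. Condition (3) says that $Eu(W)<\infty$ and $E[Wv(W)]<\infty$. For each $t>0$, $Eu(tW)$ is finite exactly when $\int_0^1x^{m-1}u(x)dx$ is.

To compute probabilities at a single stage we use the representation (Pyke (1965))

$$X_j=W_j/\bar Z,\qquad W_j=(Z_j+\dots+Z_{j+m-1})/m,$$

where $Z_0,\dots,Z_{N-1}$ are independent standard exponential variables with average $\bar Z$. The probabilities $\Pr(|\bar Z-1|>N^{-1/3})$ are summable.

**Lemma 1** *With probability one, for every Lipschitz function $h$ on $[0,\infty)$ that is affine for large arguments and every nonnegative $g\in L^1(P_0)$,*

$$T_n(h,gP_0)\to\int Eh(g(x)W)\,dP_0(x).$$

*Proof.* Fix $h$ and rationals $0\le s<t\le1$. Replacing $X_j$ by $W_j$ changes the average below by at most $C|\bar Z-1|$. The $h(W_j)$ are $m$-dependent with finite fourth moments, so the Borel–Cantelli lemma gives

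$$\frac1N\sum_{s\le j/N<t}h(X_j)\to(t-s)Eh(W)\quad\text{a.s.}\tag{7}$$

By (5), both sides are continuous in $h$, uniformly in $n$, for the norm $\sup|h(x)|/(1+x)$. Our class of functions is separable in this norm, so one null set serves for all $h,s,t$.

Let $g=G\circ F_0$, where $G$ is a step function with rational jump points. By the Glivenko–Cantelli theorem, $Y_j(gP_0)=G(j/N)X_j$ unless $j/N$ is within $o(1)$ of a jump. The exceptional indices contribute $o(1)$, by (7) with $h(x)=1+x$. This proves the lemma for such $g$. They are dense among the nonnegative functions in $L^1(P_0)$, and by (5) both sides are Lipschitz in $g$, uniformly in $n$. $\square$

The next lemma is an auxiliary strong law in the tradition of Devroye (1981) and Einmahl and van Zuijlen (1988). We prove it in the form needed for overlapping spacings.

**Lemma 2** *(a) If $\phi$ is any convex function with $E[(1+W)|\phi(W)|]<\infty$, then $T_n(\phi,P_0)\to E\phi(W)$ almost surely.*

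*(b) If $E[Wv(W)]=\infty$, then $\limsup T_n(v,P_0)=\infty$ almost surely.*

*Proof.* (a) By Lemma 1 it suffices to show that $\limsup_nT_n(u_K+v_K,P_0)\to0$ as $K\to\infty$. Let $V=h(W)$ with $h\ge0$. Truncation at $N$ and Chebyshev's inequality give

$$\Pr\Big(\frac1N\sum_jh(W_j)>EV+\varepsilon\Big)\le(1+2m\varepsilon^{-2})\pi(N),\qquad\pi(N)=\frac{E\min(V,N)^2}N.\tag{8}$$

Summing geometric series, we have $\sum_k\pi(2^k)\le CEV$ and $\sum_kk\pi(2^k)\le CE[V\log(2+V)]$.

Let $2^{k-1}<N\le2^k$. Each $I_j$ of stage $N$ contains the interval of stage $2^k$ with the same left endpoint. Since $u_K$ is nonincreasing,

$$T_n(u_K,P_0)\le2T_{2^k-1}(u_K,\tfrac12P_0).$$

By (8), $\limsup T_n(u_K,P_0)\le2Eu_K(W/4)$ almost surely. This tends to zero as $K\to\infty$.

For $v_K$ use the finer grid $N_{i+1}=N_i+\lceil N_i/\log N_i\rceil$, which has $O(k)$ points in $(2^{k-1},2^k]$. Let $N_i\le N\le N_{i+1}$. Every interval of stage $N$ lies in some interval $I$ of stage $N_i$, and the probabilities of those lying in $I$ add up to at most $mP_0(I)$. Since $v_K(x)/x$ is nondecreasing,

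$$T_n(v_K,P_0)\le m\,T_{N_i-1}\big(v_K,(N_{i+1}/N_i)P_0\big).$$

At stage $N_i$, outside events of summable probability, $\max_jW_j\le4\log N_i$ and

$$(N_{i+1}/N_i)X_j\le(1+3/\log N_i)W_j\le W_j+12.$$

Take $V=v_K(W+12)$. Since $\Pr(W\ge x)\ge e^{-mx}$, we have $v(x)\le e^{mx}Ev(W)$. Also, the density of $W+12$ is at most $e^{12m}$ times that of $W$. Hence $E[V\log(2+V)]\le CE[(1+W)v(W)]<\infty$, and so $\sum_i\pi(N_i)<\infty$. By (8), $\limsup T_n(v_K,P_0)\le mEv_K(W+12)$ almost surely. This also tends to zero.

(b) Fix $R>0$ and define $x_k$ by $v(x_k/m)=R4^{k+1}$. Put $a_k=4^kx_k^me^{-x_k}$. Since

$$E[Wv(W)]\le C+C\sum_k4^kE[W;\,mW>x_k]\le C+C\sum_ka_k,$$

the last series diverges. The terms with $x_k>2\log4^k$ have a finite sum, and we discard those $k$.

Let $N=4^k$ and $x=x_k$. Among the disjoint intervals $I_0,I_m,I_{2m},\dots$ of stage $N$, keep those for which $p_j=P_0(I_j)$ satisfies $x/4\le Np_j\le x/2$. Say that $I_j$ *survives* if it receives no new observation up to stage $N'=\lceil x/p_j\rceil\le4N$. Survival implies $T_{N'-1}(v,P_0)\ge R$.

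Given stage $N$, and for large $k$, the survival probability is

$$(1-p_j)^{N'-N}\ge\tfrac12e^{-x+Np_j}.$$

Let $\Sigma_k$ be the sum of these probabilities. Survivals are pairwise negatively correlated, because $1-p-p'\le(1-p)(1-p')$. By the second moment inequality, some interval survives with conditional probability at least $\Sigma_k/(1+\Sigma_k)$.

If $|\bar Z-1|\le N^{-1/3}$ and $k$ is large, then

$$\Sigma_k\ge\tfrac14e^{-x}\sum_{j=0,m,2m,\dots}e^{mW_j}1\{0.3x\le mW_j\le0.4x\}.$$

The summands are independent, have mean $cx^m$, and are bounded by $N^{0.8}$. By Chebyshev's inequality, $\Sigma_k\ge ca_k$ except with probability $O(N^{-0.2})$. Thus $\sum_k\Sigma_k/(1+\Sigma_k)=\infty$ almost surely. Lévy's conditional Borel–Cantelli lemma gives $T_n(v,P_0)\ge R$ infinitely often. $\square$

We next show that the gain from enlarging one small spacing can exceed the cost of shrinking all the others. For $0<a<1<b$ and a nondegenerate compact interval $A\subset(0,1)$, put

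$$\Delta_n=\frac1N\max_{j/N\in A}\Big\{u(X_j)-u(bX_j)-\sum_{i\ne j}u(aX_i)\Big\}.$$

For $0<z\le1$ put

$$L(z)=1+\int_z^1x^m|u'(x)|dx,\qquad\rho(z)=\min\Big\{1,\frac{z^{m+1}|u'(z)|}{L(z)}\Big\}.$$

**Lemma 3** *Let $u\ge0$ be any convex function that vanishes on $[1,\infty)$ and has $Eu(W)=\infty$. Then $\limsup\Delta_n=\infty$ almost surely. If also $\limsup_{z\downarrow0}\rho(z)>0$, there are constants $\omega_n\to\infty$ with $\limsup\Pr(\Delta_n\ge\omega_n)>0$.*

*Proof.* By Fubini's theorem, $\int_z^1x^{m-1}u(x)dx\le L(z)$. In particular $L(z)\to\infty$ as $z\downarrow0$.

*Claim.* There are $\varepsilon,c>0$ and $N_0$ with the following property. If $N\ge N_0$, $0<z<1$ and $Nz^m\le\varepsilon\rho(z)$, then with probability at least $cNz^m$ there is an index $j$, with $j/N\in A$ and $X_j\le z$, for which the expression in braces in $\Delta_n$ is at least $NL(z)$.

For $j/N\in A$, let $E_j$ be the event that all of the following hold:

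1. $z/(4b)\le W_j\le z/(2b)$.
2. $Z_{j-1}\ge2m/a$ and $Z_{j+m}\ge2m/a$.
3. $aW_i/2>z$ whenever $|i-j|\ge m$, and $\sum_{|i-j|\ge m}u(aW_i/2)\le C_1NL(z)$.
4. The $Z_i$ that do not enter $W_j$ have a sum in $[N/2,3N/2]$.

The first condition has probability at least $cz^m$ and is independent of the rest. We have

$$\Pr(aW/2\le z)\le Cz^m,\qquad E[u(aW/2);\,aW/2>z]\le CL(z).$$

So a union bound and Markov's inequality give the third condition probability at least $1/2$, for a suitable $C_1$ and all small $\varepsilon$. The second and third conditions are increasing events in independent variables, and are therefore positively correlated (Harris (1960)). The fourth has probability tending to one. Hence $\Pr(E_j)\ge cz^m$ for large $N$.

On $E_j$ we have $1/2\le\bar Z\le2$, and $aW_i/2\ge1$ for $0<|i-j|<m$. Thus $\sum_{i\ne j}u(aX_i)\le C_1NL(z)$. Moreover $z/(8b)\le X_j\le z/b$, so by convexity

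$$u(X_j)-u(bX_j)\ge\frac{b-1}{8b}z|u'(z)|\ge\frac{b-1}{8b\varepsilon}NL(z)\ge(C_1+1)NL(z)$$

if $\varepsilon$ is small. The $E_j$ are disjoint, since on $E_j$ only the index $j$ has $aW_j/2\le z$. Summing over $j$ proves the claim.

The second assertion of the lemma follows by taking $z\to0$ with $\rho(z)\ge\eta>0$, and $N=\lfloor\varepsilon\eta z^{-m}\rfloor$.

For the first assertion let $z_i=2^{-i}$. Since $L(z_i)\uparrow\infty$, the series $\sum\{L(z_i)-L(z_{i-1})\}/L(z_i)$ diverges. Its terms are at most $2^m\rho(z_i)$, so $\sum\rho(z_i)=\infty$. For large $i$, let $N_i$ be the largest number $2^k$, $k\in\mathbb Z$, with $N_iz_i^m\le\varepsilon\rho(z_i)$. Then $\sum N_iz_i^m=\infty$.

Discard the indices with $N_i<N_0$, whose contribution is finite. Among indices with the same $N_i$ keep only the smallest, which retains at least half of their contribution. The remaining $N_i$ are distinct, and the series still diverges.

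Call $\xi_l$ *new* at stage $N_i$ if $N_i/2\le l<N_i$. Let $H_i$ be the event in the claim for $(N_i,z_i)$, with the added requirement that $\xi_{(j)},\dots,\xi_{(j+m)}$ are all new. Ranks are independent of order statistics, so $\Pr(H_i)\ge cN_iz_i^m$.

On $H_i$, some $m+1$ of the new $U_l$ lie in an interval of length $mz_i/N_i$. These larger events are independent and have probabilities at most $CN_iz_i^m$. Therefore

$$\sum_i\Pr(H_i)=\infty,\qquad\Pr(H_i\cap H_l)\le C\Pr(H_i)\Pr(H_l)\quad(i\ne l).$$

By Kochen and Stone (1964), these two facts imply that infinitely many $H_i$ occur with positive probability. The Hewitt–Savage zero-one law, applied to $\{\limsup\Delta_n=\infty\}$, finishes the proof. $\square$

In the next two lemmas, distance and convergence refer to $d$ under $B_1$–$B_3$, and to $L^1$ in a unimodal family.

**Lemma 4** *Let $P_n\in\mathcal P$, with densities $f_n$, be bounded away from $P_0$. There are a subsequence and a function $g\ge0$, with $\alpha=\int g\,dP_0\le1$ and $P_0(g\ne1)>0$, such that for every $\varepsilon>0$ some finite union $A$ of intervals satisfies*

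$$P_0(A)>1-\varepsilon,\qquad\limsup_n\int_A(f_n-gf_0)^+\le\varepsilon.\tag{9}$$

*In the unimodal case we also have, for $P_0$-almost every $x$,*

$$\lim_{r\downarrow0}\limsup_n\sup_{|y-x|<r}\big|f_n(y)/f_0(y)-g(x)\big|=0.\tag{10}$$

*Proof.* Under $B_1$–$B_3$, pass to a subsequence with $P_n\to Q$ and put $\gamma=\gamma_Q$. Then $\limsup f_n\le\gamma$ and $\int\gamma\le1$. If $Q\in\mathcal P$, then $\gamma\ge f_Q$, so $\gamma=f_Q$ almost everywhere. Together with $B_2$ and $Q\ne P_0$, this shows that $\gamma$ is not a version of $f_0$. By $B_3$, the $f_n$ are eventually uniformly bounded on open sets of $P_0$-probability arbitrarily close to one.

In the unimodal case, pass to a subsequence whose modes $M_n$ converge to some $M\in[-\infty,\infty]$. We have $f_n(x)\le1/|x-M_n|$. By Helly's theorem, a further subsequence converges almost everywhere to a function $\gamma$ that is monotone on each side of $M$. Fatou's lemma gives $\int\gamma\le1$, and Scheffé's theorem shows that $\gamma$ is not a version of $f_0$. The $f_n$ are eventually uniformly bounded on each compact set avoiding $M$.

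In both cases let $g=\gamma/f_0$ on $\{f_0>0\}$, and $g=0$ elsewhere. Since $\int\gamma\le1$, we cannot have $g=1$ almost surely under $P_0$. Dominated convergence gives $\int_A(f_n-\gamma)^+\to0$ for finite unions $A$ of bounded intervals with $P_0(A)$ arbitrarily close to one.

The measure $\sigma$ with density $\gamma1\{f_0=0\}$ is singular to $P_0$. Intersecting $A$ with a finite union of intervals that approximates $\{f_0>0\}$ in $(P_0+\sigma)$-measure gives (9). Finally, in the unimodal case, monotonicity gives (10) at every $x\ne M$ where $\gamma$ and $f_0$ are continuous and $f_0(x)>0$. $\square$

Under (3), put $\lambda=E[W\phi'(W)]$. Note that $\lambda\le c_\infty$.

**Lemma 5** *Assume (3). With probability one the following holds. If a GMSP-estimator does not converge to $P_0$, it has a subsequence $P_n$ as in Lemma 4 along which $\tau_n=N^{-1}\sum_jY_j(P_n)$ converges to some $\tau\le1$, and*

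$$\lim_{K\to\infty}c_K(\tau-\alpha)<\lambda(1-\alpha).\tag{11}$$

*Proof.* Work on the event where Lemma 1, Lemma 2(a) and the Glivenko–Cantelli theorem hold, and choose such a subsequence. Then $\limsup T_n(\phi,P_n)\le E\phi(W)$.

The function $w(x)=h_K(x)-c_Kx$ is bounded, nonincreasing and Lipschitz. Take $A$ from (9). If $I_j\subset A$, then

$$w(Y_j(P_n))\ge w(Y_j(gP_0))-C\frac Nm\int_{I_j}(f_n-gf_0)^+.$$

The other intervals make up a proportion at most $\varepsilon+o(1)$ of all. By (5) and Lemma 1, letting $\varepsilon\to0$,

$$\liminf T_n(w,P_n)\ge\int Ew(gW)\,dP_0.$$

Since $\phi(x)\ge w(x)+c_Kx$, it follows that

$$E\phi(W)\ge\int Eh_K(gW)\,dP_0+c_K(\tau-\alpha).$$

As $K\to\infty$, the integral increases to $\int E\phi(gW)\,dP_0$.

For $t\ne1$ we have $\phi(tW)\ge\phi(W)+(t-1)W\phi'(W)$, with equality only if $\phi$ is affine between $W$ and $tW$. Since $\phi$ is not affine and $W$ has a positive density, the inequality is strict with positive probability. As $P_0(g\ne1)>0$,

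$$\int E\phi(gW)\,dP_0>E\phi(W)-\lambda(1-\alpha).$$

This proves (11). $\square$

The last lemma turns competitors that depend on the data into a fixed model.

**Lemma 6** *Let $P_0$ be uniform on $(0,1)$. Let $0\le\gamma_n\le3$ be nonrandom functions converging pointwise to $\gamma$, where $\int\gamma\le1$ and $\gamma$ is not a version of $f_0$. Let $\mathcal D_n$ be the set of probability measures with density at most $\gamma_n$, assumed nonempty. Suppose that, almost surely,*

$$\limsup_n\Big\{T_n(\phi,P_0)-\inf_{P\in\mathcal D_n}T_n(\phi,P)\Big\}>0.$$

*Then there is a family containing $P_0$ and satisfying $B_1$–$B_3$ in which, almost surely, no GMSP-estimator converges to $P_0$.*

*Proof.* The set $\mathcal D_n$ is separable in $L^1$, and $T_n(\phi,\cdot)$ is continuous with values in $(-\infty,\infty]$. So there is a finite nonrandom $\mathcal P_n\subset\mathcal D_n$ over which the minimum is within $1/n$ of the infimum, with probability at least $1-2^{-n}$. Let $\mathcal P=\{P_0\}\cup\bigcup_n\mathcal P_n$.

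This family is countable and its densities are uniformly bounded. At an isolated point $Q$ we have $\gamma_Q=f_Q$. An accumulation point $Q$ has a density at most $\gamma$, and $\gamma_Q\le\gamma$ almost everywhere, because each $\mathcal P_n$ is finite. Since $\gamma<f_0$ on a set of positive measure, $B_1$–$B_3$ hold and $P_0$ is isolated. By the hypothesis and the Borel–Cantelli lemma, $\hat P_n\ne P_0$ infinitely often. $\square$

**Proof of Theorem 1.** For $m=1$ we have $\tau_n=1$. Since $\lambda\le c_\infty$, inequality (11) is impossible. Hence (1) implies (B) and (U).

Now let $m$ be arbitrary and suppose that (3) fails. Define $\Delta_n$ with $a=1/2$, $b=3/2$ and $A=[1/8,1/4]$, and let $j$ attain its maximum. Put

$$D_n=\Delta_n+\tfrac12T_n(v,P_0).$$

Then $\limsup D_n=\infty$ almost surely. If $Eu(W)=\infty$, this is Lemma 3. Otherwise $\Delta_n\ge-T_n(u,\frac12P_0)$ is bounded below by Lemma 2(a), and Lemma 2(b) applies.

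The law of the sequence $\{D_n\}$ does not depend on $P_0$. Choose $n_1<n_2<\cdots$ with $\Pr(\max_{n_k\le n<n_{k+1}}D_n<k)\le2^{-k}$, and put $\omega_n=k$ on that range. Then $D_n\ge\omega_n$ infinitely often, almost surely. Choose constants $K_n\to\infty$, with $1\le K_n\le\sqrt n$, such that $v(4K_n)\le\omega_n/2$ for large $n$.

In each class we shall find, almost surely for all large $n$, a competitor $P$ with

$$T_n(\phi,P_0)-T_n(\phi,P)\ge D_n-v(4K_n)-C.\tag{12}$$

The right side has upper limit $\infty$.

*A unimodal family.* For $s<1$ put $\kappa(s)=2+\max\{n^4:1-2/K_n\le s\}$, with $\max\emptyset=0$. This is finite and nondecreasing. Define $P_0$ by

$$F_0^{-1}(s)=s\quad(0<s\le\tfrac12),\qquad F_0^{-1}(s)=\tfrac12\exp\int_{1/2}^s\kappa\quad(\tfrac12<s<1).$$

This quantile function is convex. So $f_0$ is nonincreasing on $(0,\infty)$, and it equals 1 on $(0,\frac12)$. Let $\mathcal P$ consist of $P_0$ and all $P$ with a unimodal density and $P((0,\frac12))\le\frac13$.

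Put $r=\lceil N/K_n\rceil$. Almost surely, for large $n$, the $r$ largest $U_i$ exceed $1-2/K_n$, by a binomial tail bound. Also, all gaps between the $U_i$ exceed $n^{-4}$, by a union bound. Hence consecutive values among the $r$ largest observations have ratios at least $e$.

Let $R_n$ be the average of the uniform distributions on $(0,\xi_{(l)})$, $n-r<l\le n$. Summing a geometric series shows that $R_n$ gives mass at most $2/r$ to $(0,\frac12)$ and to each simple spacing. Thus $Y_i(R_n)\le2K_n$ for all $i$. Take

$$P=\tfrac12P_0+\frac mN\,\mathrm{Unif}(I_j)+\Big(\frac12-\frac mN\Big)R_n.$$

For large $n$, $I_j\subset(0,\frac12)$, where the densities of $P_0$ and $R_n$ are constant. So $P$ is unimodal and belongs to $\mathcal P$. Moreover,

$$Y_j(P)\ge1,\qquad\tfrac12X_i\le Y_i(P)\le\tfrac12X_i+2K_n\quad\text{for all }i.$$

Therefore $u(Y_j(P))=0$ and $u(Y_i(P))\le u(X_i/2)$. By convexity, $v(Y_i(P))\le\frac12v(X_i)+\frac12v(4K_n)$. With (6), this gives (12). Thus $\hat P_n\ne P_0$ infinitely often, and at those times its $L^1$ error is at least $1/3$.

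*A family satisfying $B_1$–$B_3$.* Let $P_0$ be uniform on $(0,1)$. Let $Q$ have density $q$ equal to $3/2$ on $(0,\frac12]$ and $1/2$ on $(\frac12,1)$. On each simple spacing $J$, scale $Q$ down to mass $\min\{Q(J),K_n/N\}$, and normalize the result to a probability measure $P$.

By Lemma 1 for simple spacings, the removed mass tends to zero almost surely. Hence there are constants $\eta_n\to0$, with $0<\eta_n\le1$, such that almost surely $f_P\le(1+\eta_n)q$ for large $n$. Then

$$\min\{Y_i(Q),K_n/m\}\le Y_i(P)\le2K_n.$$

For large $n$ this gives $u(Y_i(P))\le u(X_i/2)$ for all $i$, and $u(Y_j(P))\le u(3X_j/2)$. So (12) holds. Lemma 6, with $\gamma_n=(1+\eta_n)q$, completes the proof. $\square$

**Proof of Theorem 2.** Here $m=1$ and $Ev(W)<\infty$. Put $\Lambda(z)=1+\int_z^1u$. Condition (2) says that $zu(z)=o(\Lambda(z))$. We shall use that the density of $X_j$ is at most $e^{2-x}$.

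Suppose first that $Eu(W)<\infty$. Then (2) holds, since $zu(z)\le\int_0^zu$. Also

$$ET_n(u_K+v_K,P_0)\le e^2E(u_K+v_K)(W),$$

so Lemma 1 gives $T_n(\phi,P_0)\to E\phi(W)$ in probability. Every subsequence therefore has a further subsequence along which this convergence is almost sure.

If the estimator failed to converge along it, the first part of the proof of Lemma 5, with $\tau=1$, would give

$$E\phi(W)-Eh_K(W)\ge\int\{Eh_K(gW)-Eh_K(W)\}\,dP_0+c_K(1-\alpha).$$

The left side tends to zero as $K\to\infty$. The right side is positive as soon as $h_K$ is not affine, by the tangent argument of Lemma 5 applied to $h_K$. It is nondecreasing in $K$, by the same argument applied to the convex functions $h_{K'}-h_K$, $K'>K$. This contradiction proves consistency in probability.

Next suppose that $Eu(W)=\infty$ and that (2) holds. Then $\Lambda$ is slowly varying at zero, and $\Lambda_N=\Lambda(1/N)\to\infty$. For $t>0$ and an interval $A\subset[0,1]$ of length $|A|$,

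$$\frac1{N\Lambda_N}\sum_{j/N\in A}u(tX_j)\to\frac{|A|}t\quad\text{in probability.}\tag{13}$$

This is the classical weak law for infinite means (Feller (1971), section VII.7). Indeed, all $tZ_j$ exceed $\varepsilon/N$ with probability at least $1-\varepsilon/t$. The variables $u(tZ_j)1\{tZ_j>\varepsilon/N\}$ have mean asymptotic to $\Lambda_N/t$, and variance at most $Cu(\varepsilon/N)\Lambda_N=o(N\Lambda_N^2)$. Chebyshev's inequality proves (13) with $Z_j$ in place of $X_j$. Monotonicity of $u$ and $\bar Z\to1$ then give (13).

Every subsequence has a further subsequence along which, almost surely, $T_n(v,P_0)/\Lambda_N\to0$ and (13) holds for all rational $t$ and all $A$ with rational endpoints. Along it, $T_n(\phi,P_0)/\Lambda_N\to1$.

If the estimator does not converge along this subsequence, take $P_n$ and $g$ from Lemma 4. Divide $(0,1)$ into $2^k$ equal intervals $A_l$ and put

$$t_l=\limsup_n\ \sup\{f_n(x)/f_0(x):F_0(x)\in A_l\}.$$

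By (13) and the Glivenko–Cantelli theorem, $\liminf T_n(u,P_n)/\Lambda_N\ge\sum_l|A_l|/t_l$. Let $k\to\infty$. By (6), (10) and Fatou's lemma,

$$\liminf\frac{T_n(\phi,P_n)}{\Lambda_N}\ge\int\frac{dP_0}g>\int(2-g)\,dP_0\ge1.$$

This contradicts the definition of the estimator.

Finally suppose that (2) fails, so that $Eu(W)=\infty$. If $\rho(z)\to0$, then for every $\varepsilon>0$ we have $|u'(x)|\le\varepsilon L(x)/x^2$ near zero. Since $L$ is nonincreasing, integration gives $zu(z)=o(L(z))$. But $L(z)=\Lambda(z)+zu(z)$, so (2) would hold. Hence $\limsup\rho(z)>0$, and Lemma 3 gives $\omega_n\to\infty$ with $\limsup\Pr(D_n\ge\omega_n)>0$. The unimodal construction in the proof of Theorem 1, made with these $\omega_n$, has $\limsup\Pr(\hat P_n\ne P_0)>0$. $\square$

**Proof of Theorem 3.** Take the true parameter to be zero, and fix rationals $\theta_*$ and $\eta>0$. The logistic density is continuous, symmetric and strictly unimodal. So there are an open interval $B$ containing $\theta_*$ and numbers $s>0$, $b>1$ such that, on $B$,

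$$f_{\theta_*}/f_0\ge bs,\qquad f_\theta/f_0\le s\quad\text{whenever }|\theta-\theta_*|\ge\eta.$$

The logistic log-density is Lipschitz, so $as\le f_{\theta_*}/f_0\le M$ on $\mathbb R$ for some $a\in(0,1)$ and $M<\infty$.

Apply Lemma 3 to $(u(sx)-u(s))^+$, which differs from $u(sx)$ by a bounded function, with $A\subset F_0(B)$. By (6), almost surely for large $n$,

$$\inf_{|\theta-\theta_*|\ge\eta}T_n(\phi,P_\theta)-T_n(\phi,P_{\theta_*})\ge\Delta_n-T_n(v,MP_0)-C.$$

By polynomial growth and Lemma 2(a), $T_n(v,MP_0)$ is almost surely bounded. Hence $|\hat\theta_n-\theta_*|<\eta$ infinitely often. There are only countably many pairs $(\theta_*,\eta)$, so the theorem follows. $\square$

### 4.2 Proofs of the results in section 3

**Proof of Theorems 4 and 5.** The necessity of (3) was shown in the proof of Theorem 1, so assume (3). Condition (4) reads $m\lambda\le c_\infty$. Since $\lambda\le c_\infty$, it holds automatically unless $0<c_\infty<\infty$.

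*Sufficiency.* We rule out (11). Every simple spacing lies in at least one $I_j$, and those outside $I_0\cup I_{N-m}$ lie in exactly $m$. Hence, with $q_n=1-P_n(I_0\cup I_{N-m})$,

$$q_n+(1-q_n)/m\le\tau_n\le1.$$

If $c_\infty\le0$, then $c_\infty(\tau-\alpha)\ge c_\infty(1-\alpha)\ge\lambda(1-\alpha)$, contradicting (11).

If $c_\infty=\infty$, then $v(x)/x\to\infty$. Since $T_n(v,P_n)$ is bounded, $\max_jP_n(I_j)\to0$. Thus $\tau=1$, and (11) again fails.

Finally, let $0<c_\infty<\infty$, let the family be unimodal, and let (4) hold. By (10) and Fatou's lemma, $\liminf q_n\ge\alpha$. So

$$c_\infty(\tau-\alpha)\ge c_\infty(1-\alpha)/m\ge\lambda(1-\alpha),$$

which contradicts (11).

*Necessity.* Let $0<c_\infty<\infty$ and let $P_0$ be uniform on $(0,1)$. Adding mass $\delta$ to the right of 1 affects only the last interval $I_{N-m}$. It therefore increases $T_n(\phi,\cdot)$ by at most $c_\infty\delta/m$.

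For Theorem 5, suppose that $m\lambda>c_\infty$. Let $P_t$ be uniform on $(0,1/t)$, with $t<1$. By Lemma 2(a) and convexity, almost surely,

$$\limsup T_n(\phi,P_t)\le E\phi(tW)+\frac{c_\infty(1-t)}m\le E\phi(W)-(1-t)\Big\{E[W\phi'(tW)]-\frac{c_\infty}m\Big\}.$$

As $t\uparrow1$, $E[W\phi'(tW)]\uparrow\lambda$. So the right side is below $E\phi(W)$ for some $t$.

On the other hand, suppose that $P_n\to P_0$ in $L^1$ along a subsequence. Then (5) and Lemma 1 give $T_n(h_K,P_n)\to Eh_K(W)$ for every $K$, so $\liminf T_n(\phi,P_n)\ge E\phi(W)$. Hence $P_n$ cannot be a subsequence of a GMSP-estimator in any family containing $P_t$. This completes the proof of Theorem 5.

For Theorem 4, use $m\ge2$ to choose $R$ with $\phi'(R/(2m))>c_\infty/m$. Obtain $Q_n$ by scaling $P_0$ down to mass $\min\{P_0(J),R/N\}$ on each simple spacing $J$. By Lemma 1, the removed mass $\delta_n$ tends to $e^{-R}$ almost surely. Since $P_0(I_0\cup I_{N-m})\to0$, also

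$$\frac1N\sum_i\{X_i-Y_i(Q_n)\}\to e^{-R}.$$

Whenever $Y_i(Q_n)<X_i$, we have $Y_i(Q_n)\ge R/m$. So for $\frac12\le t<1$,

$$\phi(tY_i(Q_n))\le\phi(tX_i)-t\phi'(R/(2m))\{X_i-Y_i(Q_n)\}.$$

The probability measure $P=tQ_n+(1-t+t\delta_n)\,\mathrm{Unif}(n,n+1)$ therefore satisfies

$$\limsup T_n(\phi,P)\le E\phi(tW)+\frac{c_\infty(1-t)}m-te^{-R}\Big\{\phi'\Big(\frac R{2m}\Big)-\frac{c_\infty}m\Big\}.$$

For $t$ close to 1 this is below $E\phi(W)$. Lemma 6, with $\gamma_n=t1_{(0,1)}+1_{(n,n+1)}$, shows that (B) fails. $\square$

**Proof of Theorem 6.** We indicate the order by a superscript. Fix an integer $l\ge1$ and $t\in(0,1)$, and put $k=\lfloor m_n/l\rfloor$. For large $n$,

$$X_j^{(m_n)}\ge\frac tk\sum_{i=0}^{k-1}X^{(l)}_{j+il}.$$

Let $h\ge0$ be convex and nonincreasing. Jensen's inequality and Lemma 2(a) give, almost surely,

$$\limsup T_n^{(m_n)}(h,P_0)\le\limsup T_n^{(l)}(h,tP_0)\le Eh(tW^{(l)}).\tag{14}$$

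Take $h(x)=(1-x)^+$, and let $l\to\infty$ and $t\to1$. Together with (5) and $m_n=o(n)$, this yields

$$\frac1N\sum_j\big|X_j^{(m_n)}-1\big|\to0\quad\text{a.s.}$$

So (7) holds with $W\equiv1$, and hence so does Lemma 1.

Since $c_\infty\le0$, the function $h_K+v_K$ is Lipschitz. Now apply (14) with $h=u_K$ and $l>p$, and let $K\to\infty$. This shows that $T_n^{(m_n)}(\phi,P_0)\to\phi(1)$ almost surely.

The proof of Lemma 5 now applies with $W\equiv1$ and $\lambda=\phi'(1)$. Only $O(m_n)=o(n)$ intervals contain an endpoint of $A$, and the strict tangent inequality follows from strict convexity. As in the proof of Theorems 4 and 5, (11) is impossible when $c_\infty\le0$. $\square$
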